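\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\EP}{\texttt{EP}}
\newcommand{\PC}{\texttt{PC}}

\title{Stochastic bandits with vector losses:\\ Sharp worst-case and problem-dependent regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who serves several objectives may want to keep the largest per-objective regret small. Shang, Shao and Qian formalized this as a $K$-armed bandit with $d$-dimensional losses, and showed that the worst-case excess over the best mixture of arms grows as $T^{2/3}$, up to logarithms and for fixed $K$ and $d$. We sharpen their theorem in two ways. (a) For all $d\ge2$ and $T\ge1$, the minimax regret is, within universal constants, $\min\{T,(K\log d)^{1/3}T^{2/3}\}$ if $K\ge3$ and $\min\{T,\sqrt{T\log d}\}$ if $K=2$. (b) For Gaussian losses, we find the optimal regret of almost every instance with conflicting objectives, including its leading constant. It is $\Gamma\sqrt T$ if the optimal mixture contains the best arm of each binding objective, and $\Gamma T^{2/3}$ otherwise, with an explicit instance-dependent $\Gamma$. One algorithm attains these values, and no algorithm improves on them on a set of positive measure. This answers, in the Gaussian model, the request of Shang, Shao and Qian for a problem-dependent lower bound.
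\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly picks one of $K$ arms and observes a noisy loss. Often the loss has several components, as when a policy affects $d$ groups of people. Each group can compare its cumulative loss with what its own favourite arm would have given. \citet{shang} proposed to minimize the largest of these $d$ \emph{relative losses}, and to measure regret against the best mixture of arms. The learner must then know how good each group's favourite arm is, even if that arm is not worth playing.

Table~\ref{tab} shows the effect, with standard Gaussian noise. If only arms 1 and 2 are available, the best mixture uses both, so both minima are learned for free. Our results give an optimal regret of $(1+o(1))\sqrt{T/\pi}$. When arm 3 is added, the best mixture becomes $(0,1/5,4/5)$. Arm 1 is no longer used, but its first loss still determines the right proportions. The optimal regret becomes $(0.54\ldots+o(1))\,T^{2/3}$, although every gap is a constant.

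\begin{table}[ht]
\centering
\caption{Mean losses of an instance with $K=3$ and $d=2$.}\label{tab}
\begin{tabular}{ccc}
\toprule
 & objective 1 & objective 2\\
\midrule
arm 1 & 0.1 & 0.9\\
arm 2 & 0.9 & 0.1\\
arm 3 & 0.3 & 0.5\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The closest work is that of \citet{shang}. Their Theorem~4 gives the lower bound $T^{2/3}/2304$, using $K=4$ and $d=2$. Their Theorem~7 gives $\tO(T^{2/3})$ for $T\ge dK$; with the best tuning, its proof has leading term $(K\log T)^{1/3}T^{2/3}$. They leave problem-dependent lower bounds open. We know of no later improvement for this regret.

A known Lipschitz convex function of the average outcome can be optimized with regret $\tO(\sqrt T)$ \citep{agrawal}, but our objective depends on unknown minima. \citet{manupriya} also compare each agent with its best arm, through constraints, and bound a different fairness regret between $\Omega(\sqrt T)$ and $\tO(T^{3/4})$. \citet{ozbay} obtain the rate $K^{1/3}T^{2/3}$, up to logarithms, for a maximum over arms in a scalar bandit, where the regret of a fixed instance is logarithmic. Pareto regret \citep{drugan,guan} and identification of the best arm of each objective \citep{chen} are different criteria.

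Several of our tools are borrowed. The plan of estimating the minima and then solving a game comes from \citet{shang}. Our estimator adapts median elimination \citep{evendar}. Our game solver pairs a bandit learner with exponential weights, following \citet{freund} and \citet{immorlica}. The worst-case lower bound uses the second-moment method of signal detection \citep{ingster}. Our notions of problem-dependent optimality are local asymptotic minimaxity \citep{hajek}, used for linear bandits by \citet{zhang}, and the principle of \citet{lecam} that superefficiency is confined to null sets. Nondegeneracy conditions like ours appear in bandits with knapsacks \citep{li}.

\paragraph{Contributions.}
\begin{itemize}
\item We determine the minimax regret within universal constants for all $K,d\ge2$ and $T\ge1$ (Theorems~\ref{thm:lb} and~\ref{thm:ub}). For $K\ge3$, the lower bound gains a factor $(K\log d)^{1/3}$, and the upper bound contains neither $\log T$ nor $\log K$. Three arms are necessary and sufficient for the exponent $2/3$.
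\item For Gaussian losses, we prove a problem-dependent lower bound with an explicit exponent and constant (Theorem~\ref{thm:ilb}). It holds for every algorithm, with no consistency assumption.
\item We give an algorithm that attains this exponent and constant without knowing the instance (Theorem~\ref{thm:iub}). For $K\ge3$ and large $T$, it also attains the minimax rate over Gaussian instances.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:form} fixes the model. Section~\ref{sec:worst} treats the worst case and Section~\ref{sec:inst} treats individual instances. In each, the lower bound precedes the matching algorithm. The upper bound for two arms is in Appendix~\ref{app:two}.

\section{Problem formulation}\label{sec:form}

There are $K\ge2$ arms, $d\ge2$ objectives and a known horizon $T$. The unknown mean losses form a matrix $\ell=(\ell_{ik})\in[0,1]^{d\times K}$ with columns $\ell_1,\dots,\ell_K$. At round $t$, a possibly randomized algorithm chooses an arm $A_t$ and observes a fresh sample $y_t\in\R^d$ from that arm, with mean $\ell_{A_t}$.

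An instance is \emph{sub-Gaussian} if each coordinate $\xi$ of the noise of each arm satisfies $\E e^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda\in\R$. The coordinates may be dependent. It is \emph{Gaussian} if arm $k$ has law $\mathcal N(\ell_k,\mathrm{Id})$ for every $k$.

\subsection{Some notation}

We write $\Sigma_n$ for the probability simplex in $\R^n$, $\one$ for the all-one vector, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. The letter $C$ denotes universal constants, which may change from line to line. Put
\[
m_i=\min_k\ell_{ik},\qquad G_{ik}=\ell_{ik}-m_i,\qquad v=\min_{w\in\Sigma_K}\max_i\,(Gw)_i .
\]
Thus $G$ is the matrix of relative losses and $v$ is the value of the best mixture. When row $i$ of $\ell$ has a unique minimizer, we call it $\star_i$. We integrate tails using
\begin{equation}\label{eq:tail}
\Pb(X>u)\le De^{-u/s}\ \text{ for all }u>0,\text{ with }D\ge1
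\quad\Longrightarrow\quad \E X\le s(1+\log D).
\end{equation}

\subsection{Regret}

\begin{definition}[regret, \citealp{shang}]
If $N=(N_1,\dots,N_K)$ counts the pulls of each arm in $T$ rounds, the regret is
\[
R(T)=\max_i\,(GN)_i-Tv .
\]
\end{definition}

We always have $0\le R(T)\le T$. If the rounds are split into two blocks, the regret is at most the sum of the regrets of the blocks. In particular, an initial phase costs at most its length.

\section{Worst-case regret}\label{sec:worst}

We show that the minimax regret is of order
\[
\rho(K,d,T)=
\begin{cases}
\min\{T,\ (K\log d)^{1/3}T^{2/3}\}, & K\ge3,\\
\min\{T,\ \sqrt{T\log d}\}, & K=2.
\end{cases}
\]

\subsection{Worst-case lower bound}

\begin{theorem}\label{thm:lb}
For all $K,d\ge2$, all $T\ge1$ and every algorithm, some Gaussian instance has $\E R(T)\ge\rho(K,d,T)/96$.
\end{theorem}

\begin{proof}
Take the base instance
\[
\ell_1=(\tfrac12,\dots,\tfrac12,\tfrac12),\qquad
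\ell_2=(1,\dots,1,0),\qquad
\ell_k=(\tfrac12,\dots,\tfrac12,1)\quad(k\ge3),
\]
and let $Q=\sum_{k\ge3}N_k$. Its value is $1/4$, and its regret is
\begin{equation}\label{eq:R0}
R_0=\max\{N_2/2,\ N_1/2+Q\}-T/4\ \ge\ Q/4 .
\end{equation}
Fix an arm $k$ and $\epsilon\in(0,1/2]$. For $j\in[d-1]$, let instance $j$ be obtained by lowering $\ell_{jk}$ by $\epsilon$. Write $\Pb_j$ for its law and $R_j$ for its regret, viewed as a function of $N$.

We first claim that every event $E\subseteq\{N_k\le\epsilon^{-2}\log d\}$ determined by $N$ satisfies
\begin{equation}\label{eq:hide}
\max_{j\in[d-1]}\Pb_j(E)\ge\Pb_0(E)-1/2 .
\end{equation}
Draw the samples of all arms in advance and let $n=\lfloor\epsilon^{-2}\log d\rfloor$. Then $E$ depends only on the first $n$ samples of arm $k$, the samples of the other arms, and the internal randomness of the algorithm. On these data, the ratios $d\Pb_j/d\Pb_0$ are independent under $\Pb_0$, with mean $1$ and variance $e^{n\epsilon^2}-1\le d-1$. Their average therefore has variance at most $1$. So the uniform mixture of the $\Pb_j$ is within $1/2$ of $\Pb_0$ in total variation, which proves~\eqref{eq:hide}.

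\emph{Case $K\ge3$.} Let $\epsilon=\frac12\min\{1,((K-2)\log d/T)^{1/3}\}$, and let $k\ge3$ minimize $\E_0N_k$. In instance $j$, the weight $(\frac12+\epsilon,\frac12-\epsilon,0,\dots,0)$ shows that the value is at most $\frac14+\frac\epsilon2$. Objective $j$ has cumulative relative loss $N_2/2+\epsilon(T-N_k)$. Hence, for every $N$,
\[
R_0+R_j\ge\Big(\frac{N_1}2+Q-\frac T4\Big)+\Big(\frac{N_2}2+\epsilon(T-Q)-\frac T4-\frac{\epsilon T}2\Big)
=\frac{\epsilon T}2+\Big(\frac12-\epsilon\Big)Q\ge\frac{\epsilon T}2 .
\]
Suppose that $\E_0R_0\le\epsilon T/20$. By~\eqref{eq:R0}, $\E_0N_k\le\epsilon T/(5(K-2))$, whereas $\epsilon^{-2}\log d\ge8\epsilon T/(K-2)$. By Markov's inequality, the event
\[
E=\{R_0\le\epsilon T/4,\ N_k\le\epsilon^{-2}\log d\}
\]
has $\Pb_0(E)\ge1-\frac15-\frac1{40}>\frac34$. By~\eqref{eq:hide}, some $j$ has $\Pb_j(E)\ge1/4$, and then $\E_jR_j\ge\epsilon T/16$. Thus some instance has expected regret at least $\epsilon T/20$. Since $K-2\ge K/3$, this is at least $\rho/60$.

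\emph{Case $K=2$.} Let $k=1$ and $\epsilon=\frac12\min\{1,\sqrt{\log d/T}\}$, so that $N_1\le\epsilon^{-2}\log d$ always holds. Instance $j$ has value $\frac{1+2\epsilon}{4(1+\epsilon)}\le\frac{1+\epsilon}4$. Therefore
\[
2R_0+R_j\ge(1+2\epsilon)\Big(\frac{N_1}2-\frac T4\Big)+\frac{(1+2\epsilon)N_2}2-\frac{(1+\epsilon)T}4=\frac{\epsilon T}4 .
\]
If $\E_0R_0\le\epsilon T/48$, then $E=\{R_0\le\epsilon T/12\}$ has $\Pb_0(E)\ge3/4$, and~\eqref{eq:hide} gives $\E_jR_j\ge\epsilon T/48$ for some $j$. Finally, $\epsilon T/48=\rho/96$.
\end{proof}

\subsection{Elimination followed by a game}

Estimating $m$ by uniform exploration loses a factor $\log K$ in sample size, and running median elimination once per objective loses a factor $d$. We instead let each objective retain a fraction $1/(2d)$ of the arms. This still halves the active set, and it multiplies failure probabilities only by a polynomial in $d$.

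We use one result on adversarial bandits \citep{ab,abl}. For every $K$ and $n$, the algorithm \texttt{INF} observes only $f_t(A_t)$ and satisfies
\begin{equation}\label{eq:inf}
\E\sum_{t\le n}f_t(A_t)-\min_k\E\sum_{t\le n}f_t(k)\le C\sqrt{Kn}
\end{equation}
for all losses $f_t\in[0,1]^K$, which may depend on the rounds before $t$.

\paragraph{Eliminate and Play (\EP).}
Let $n=\lceil(T/K)^{2/3}(\log d)^{1/3}\rceil$, $\eta=\sqrt{\log d/T}$, $\beta=(T/K)^{1/6}$ and $B_0=[K]$. All our algorithms stop when the horizon is reached.
\begin{enumerate}
\item \emph{Elimination.} At stage $r=0,1,\dots$, pull each arm of $B_r$ exactly $n_r=\lceil(3/2)^rn\rceil$ times, and form empirical means from these pulls only.
\begin{itemize}
\item If $|B_r|\ge4d$, each objective selects its $q_r=\lfloor|B_r|/(2d)\rfloor$ empirically best arms. Let $B_{r+1}$ be the union of the selections.
\item Otherwise, let $\hat m_i$ be the smallest empirical mean of objective $i$ on $B_r$, projected onto $[0,1]$, and go to step 2.
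\end{itemize}
\item \emph{Game.} Number the remaining rounds $t=1,\dots,T'$. Let $x_t\in\Sigma_d$ have entries proportional to $\exp(\eta\sum_{s<t}(y_{s,i}-\hat m_i))$. Pull the arm chosen by \texttt{INF}. Clip $x_t^\top(y_t-\hat m)$ to $[-\beta,\beta]$, map this interval affinely onto $[0,1]$, and give the result to \texttt{INF} as its loss.
\end{enumerate}

\subsection{Analysis of \EP}

\begin{lemma}\label{lem:elim}
Step 1 uses at most $6Kn$ pulls, and $\E\|\hat m-m\|_\infty\le C\sqrt{\log d/n}$.
\end{lemma}

\begin{proof}
Since $|B_r|\le2^{-r}K$, the number of pulls is at most $\sum_r2^{-r}K((3/2)^rn+1)\le6Kn$.

Let $m^r_i=\min_{k\in B_r}\ell_{ik}$, and condition on the stages before $r$. Suppose that $r$ is not the last stage and that $m_i^{r+1}>m_i^r+2u$. Then a best arm of $B_r$ for objective $i$ was not selected. Either this arm was overestimated by more than $u$, or all $q_r$ arms selected by $i$ were underestimated by more than $u$. The expected number of arms underestimated by more than $u$ is at most $|B_r|e^{-n_ru^2/2}$, and $q_r\ge|B_r|/(4d)$. Markov's inequality and a union bound over $i$ give
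\[
\Pb(\|m^{r+1}-m^r\|_\infty>2u)\le d(1+4d)e^{-n_ru^2/2}.
\]
If $r$ is the last stage, a union bound gives $\Pb(\|\hat m-m^r\|_\infty>u)\le8d^2e^{-n_ru^2/2}$. By~\eqref{eq:tail} applied to the squared error, stage $r$ contributes at most $C\sqrt{\log d/n_r}$ in expectation in either case. These bounds are dominated by a geometric series, and $m^0=m$.
\end{proof}

\begin{lemma}\label{lem:game}
Let $\hat v=\min_{w\in\Sigma_K}\max_i(\ell w-\hat m)_i$. Conditionally on step 1,
\[
\E\max_i\sum_{t\le T'}(\ell_{iA_t}-\hat m_i)\le T'\hat v+C\big(K^{1/3}T^{2/3}+\sqrt{T\log d}\big).
\]
\end{lemma}

\begin{proof}
Let $z_t=y_t-\hat m$ and $\mu_t=\ell_{A_t}-\hat m\in[-1,1]^d$. Given the past and $A_t$, Jensen's inequality, the sub-Gaussian bound and Hoeffding's lemma yield
\[
\E\log\sum_ix_{t,i}e^{\eta z_{t,i}}\le\frac{\eta^2}2+\log\sum_ix_{t,i}e^{\eta\mu_{t,i}}\le\eta\,x_t^\top\mu_t+\eta^2 .
\]
The logarithms on the left sum to $\log(\frac1d\sum_ie^{\eta\sum_tz_{t,i}})$, which is at least $\eta\max_i\sum_tz_{t,i}-\log d$. Each $\sum_t(\mu_{t,i}-z_{t,i})$ is sub-Gaussian with variance proxy $T$, so their maximum has mean at most $\sqrt{2T\log d}$. Consequently
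\[
\E\max_i\sum_t\mu_{t,i}\le\E\sum_tx_t^\top\mu_t+4\sqrt{T\log d}.
\]

Now draw a fresh sample $y_{k,t}$ of every arm at every round, and let $X_{k,t}=x_t^\top(y_{k,t}-\hat m)$. Given the past, $X_{k,t}$ has mean in $[-1,1]$, and its noise is $1$-sub-Gaussian by convexity of the exponential. Clipping thus changes its conditional mean by at most $\E|X_{k,t}|^3/\beta^2\le C/\beta^2$. Let $\hat w$ attain $\hat v$. Averaging the comparison in~\eqref{eq:inf} over $k\sim\hat w$ gives
\[
\E\sum_tx_t^\top\mu_t\le\E\sum_tx_t^\top(\ell\hat w-\hat m)+C\beta\sqrt{KT}+CT/\beta^2\le T'\hat v+CK^{1/3}T^{2/3}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ub}
For all $K,d\ge2$ and $T\ge1$, there is an algorithm with $\E R(T)\le C\rho(K,d,T)$ on every sub-Gaussian instance. For $K\ge3$, \EP{} is such an algorithm.
\end{theorem}

\begin{proof}
The case $K=2$ is proved in Appendix~\ref{app:two}. Let $K\ge3$ and $\bar\rho=(K\log d)^{1/3}T^{2/3}$. Since $R(T)\le T$, it suffices to show $\E R(T)\le C\bar\rho$, and we may assume $T>K$. Then $Kn\le C\bar\rho$, so we may also assume $6Kn<T$. In that case step 1 finishes, and $\log d\le T$, which implies $\sqrt{T\log d}\le\bar\rho$. Using $|\hat v-v|\le\|\hat m-m\|_\infty$ and Lemmas~\ref{lem:elim} and~\ref{lem:game},
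\[
\E R(T)\le6Kn+2T\,\E\|\hat m-m\|_\infty+C\big(K^{1/3}T^{2/3}+\sqrt{T\log d}\big)\le C\bar\rho .\qedhere
\]
\end{proof}

\section{Problem-dependent regret}\label{sec:inst}

In this section all instances are Gaussian, $K$ and $d$ are fixed, and $T\to\infty$. An algorithm means a family of strategies, one for each horizon. ``Almost every'' refers to Lebesgue measure on $[0,1]^{d\times K}$.

\subsection{The characteristic constant}

\begin{definition}[aligned and regular instances]
Suppose that each row of $\ell$ has a unique minimizer. We call $\ell$ \emph{aligned} if all the $\star_i$ coincide. We call it \emph{regular} if there are $x\in\Sigma_d$ and $w\in\Sigma_K$, with supports $I$ and $S$ satisfying $|I|=|S|\ge2$, such that:
\begin{enumerate}
\item[(i)] $(Gw)_i=v$ for $i\in I$, and $(Gw)_i<v$ for $i\notin I$;
\item[(ii)] $\Delta_k:=(x^\top G)_k-v$ is zero for $k\in S$ and positive for $k\notin S$;
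\item[(iii)] the matrix $M=\begin{pmatrix}G_{IS}&-\one\\ \one^\top&0\end{pmatrix}$ is invertible.
\end{enumerate}
\end{definition}

The objectives in $I$ are the \emph{binding} ones. By complementary slackness, any saddle point of $G$ is supported in $I\times S$ and solves
\begin{equation}\label{eq:sys}
M\binom{w_S}{v}=\binom01,\qquad M^\top\binom{x_I}{-v}=\binom0{-1}.
\end{equation}
So $x$ and $w$ are the unique optimal strategies. The \emph{margin} $\gamma(\ell)>0$ of a regular instance is the smallest of the numbers
\[
\|M^{-1}\|_{\mathrm{op}}^{-1},\quad x_i\ (i\in I),\quad w_k\ (k\in S),\quad v-(Gw)_i\ (i\notin I),\quad \Delta_k\ (k\notin S),\quad G_{ik}\ (k\ne\star_i).
\]

\begin{lemma}\label{lem:reg}
(a) Almost every instance is aligned or regular.

(b) There is $\kappa=\kappa(K,d)$ with the following property. If $\ell$ is regular with margin $\gamma$, and the instance $\ell'$ satisfies $\delta:=\|\ell'-\ell\|_\infty\le\gamma^2/\kappa$, then $\ell'$ is regular with the same $(\star_i)$, $I$ and $S$. Its margin is at least $\gamma/2$, and the entries of $x$, $w$ and $\Delta$ change by at most $\kappa\delta/\gamma$.
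\end{lemma}

\begin{proof}
(a) Ties within a row form a null set. Fix a nonconstant pattern $(\star_i)$. Instances with this pattern are parametrized linearly by $m$ and the free entries $G_{ik}>0$, $k\ne\star_i$. They have $v>0$, since $Gw=0$ would make each arm in the support of $w$ best for all objectives.

The linear program $\max\{\one^\top z:Gz\le\one,\ z\ge0\}$ has value $1/v$, and hence has a primal and dual feasible basis. That is, there is an invertible submatrix $G_{IS}$ such that $z_S=G_{IS}^{-1}\one$ and $u_I=(G_{IS}^\top)^{-1}\one$, extended by zeros, make all of
\[
z_k\ (k\in S),\qquad 1-(Gz)_i\ (i\notin I),\qquad u_i\ (i\in I),\qquad (G^\top u)_k-1\ (k\notin S)
\]
nonnegative. For each $(I,S)$ with $\det G_{IS}\not\equiv0$, these are rational functions of the free entries, and none vanishes identically. Indeed, dividing each row $i$ by a number $r_i>0$ preserves the zero pattern. It turns $z_S$ into $G_{IS}^{-1}r_I$, which ranges over an open set. It turns the slack of $i\notin I$ into $1-G_{iS}G_{IS}^{-1}r_I/r_i$, which is nonzero for large $r_i$. Scaling columns treats the other two families.

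So almost everywhere all these quantities are positive. Then $w=vz$ and $x=vu$ satisfy (i) and (ii). Condition (iii) holds because $\one^\top G_{IS}^{-1}\one=1/v\ne0$. Finally, $I=\{i\}$ would give $\Delta_{\star_i}=-v<0$, so $|I|\ge2$.

(b) Here $O(\cdot)$ depends only on $K$ and $d$. For large $\kappa$ the row minimizers are unchanged, and the entries of $G$ move by at most $2\delta$. The Neumann series shows that the perturbed matrix $M'$ has $\|M'^{-1}\|_{\mathrm{op}}\le2/\gamma$. The solutions of~\eqref{eq:sys} have entries bounded by $1$, so they move by $O(\delta/\gamma)$, as do $Gw$ and $\Delta$. For large $\kappa$, every strict inequality keeps a slack of $\gamma/2$. The new solutions therefore form a saddle point for $\ell'$ and satisfy (i)--(iii).
\end{proof}

For a regular instance and $z\in\R^I$, define the \emph{imbalance}
\[
\psi_x(z)=\max_{i\in I}z_i-\sum_{i\in I}x_iz_i=\sum_{i\in I}x_i\Big(\max_{j\in I}z_j-z_i\Big).
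\]
If the entries of $N$ sum to $n$, then $x^\top GN=nv+\Delta^\top N$. Hence
\begin{equation}\label{eq:dec}
\max_{i\in I}(GN)_i-nv=\Delta^\top N+\psi_x\big((GN)_I\big).
\end{equation}
The first term charges for pulls outside $S$. The second charges for failing to equalize the binding objectives. If these are known only up to independent Gaussian errors of sizes $\sigma\in[0,\infty)^I$, the smallest expected imbalance is
\begin{equation}\label{eq:Psi}
\Psi_x(\sigma)=\min_{b\in\R^I}\E\,\psi_x(b+\sigma\circ Z),
\end{equation}
where $Z$ is a standard Gaussian vector and $\circ$ is the entrywise product. This functional is known in discrete choice theory as a generalized entropy of choice \citep{galichon}.

\begin{lemma}\label{lem:psi}
Let $\underline x=\min_{i\in I}x_i$.

(a) The function $\psi_x$ is nonnegative, convex, positively homogeneous, $2$-Lipschitz for $\|\cdot\|_\infty$, and unchanged by adding multiples of $\one$. If a probability vector $x'$ on $I$ satisfies $x'\le cx$, then $\psi_{x'}\le c\psi_x$.

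(b) The minimum in~\eqref{eq:Psi} is attained. A minimizer with $\max_ib_i=0$ has $\|b\|_\infty\le\Psi_x(\sigma)/\underline x$.

(c) The function $\Psi_x$ is positively homogeneous, continuous and nondecreasing in each coordinate, and
\[
\tfrac12\,\underline x\,\|\sigma\|_\infty\le\Psi_x(\sigma)\le\sqrt{2\log d}\,\|\sigma\|_\infty .
\]
\end{lemma}

\begin{proof}
Part (a) follows from the two formulas for $\psi_x$. The second also gives $\psi_x(z)\ge\underline x(\max z-\min z)$. Together with Jensen's inequality $\psi_x(b)\le\E\psi_x(b+\sigma\circ Z)$, this proves (b).

In (c), homogeneity and continuity follow from (a). Increasing $\sigma_i$ amounts to adding independent centered noise, so monotonicity follows from Jensen's inequality. For the upper bound take $b=0$. For the lower bound, pick $j\ne i$ in $I$ and use $\E|b_i-b_j+\sigma_iZ_i-\sigma_jZ_j|\ge\sigma_i\E|Z_i|\ge\sigma_i/2$.
\end{proof}

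\begin{definition}[exponent and characteristic constant]\label{def:gamma}
For regular $\ell$, let $H=\{\star_i:i\in I\}\setminus S$ be the set of unused arms that are best for a binding objective.
\begin{itemize}
\item If $H=\emptyset$, set $\alpha(\ell)=1/2$ and
\[
\Gamma(\ell)=\Psi_x(\sigma),\qquad \sigma_i=\sqrt{1/w_{\star_i}-1}.
\]
\item If $H\ne\emptyset$, set $\alpha(\ell)=2/3$ and
\[
\Gamma(\ell)=\min_{a\in(0,\infty)^H}\Big\{\sum_{k\in H}\Delta_ka_k+\Psi_x(\sigma(a))\Big\},\qquad
\sigma_i(a)=\begin{cases}a_{\star_i}^{-1/2},&\star_i\in H,\\0,&\star_i\in S.\end{cases}
\]
\end{itemize}
\end{definition}

By Lemma~\ref{lem:psi}(c), the minimum over $a$ is attained, and $\Gamma>0$ in both cases. By Lemmas~\ref{lem:reg}(b) and~\ref{lem:psi}, $\alpha$ is locally constant and $\Gamma$ is continuous on the set of regular instances. Taking every $a_k$ equal to $(2\log d)^{1/3}K^{-2/3}$ shows that
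\begin{equation}\label{eq:gammabound}
\Gamma(\ell)\le3(K\log d)^{1/3}\qquad\text{when }H\ne\emptyset .
\end{equation}

\paragraph{Two binding objectives.}
Let $I=\{1,2\}$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then $\psi_x(z)=(z_1-z_2)_+-x_1(z_1-z_2)$. Minimizing over the shift gives $\Psi_x(\sigma)=\varphi(\Phi^{-1}(x_1))\|\sigma\|_2$. Regular instances have $v>0$, so (ii) forces $\star_1\ne\star_2$. Minimizing over $a$ then gives
\[
\Gamma=\varphi(\Phi^{-1}(x_1))\sqrt{\frac1{w_{\star_1}}+\frac1{w_{\star_2}}-2}\quad(H=\emptyset),\qquad
\Gamma=3\Big(\frac{\varphi(\Phi^{-1}(x_1))}2\sum_{k\in H}\sqrt{\Delta_k}\Big)^{2/3}\quad(H\ne\emptyset).
\]
In Table~\ref{tab} we have $x=(0.4,0.6)$, $H=\{1\}$ and $\Delta_1=0.16$, so $\Gamma=0.54\ldots$. Without arm 3, $x=w=(\frac12,\frac12)$ and $\Gamma=1/\sqrt\pi$. Padding these examples with poor arms and nearly constant objectives shows that both exponents occur on nonempty open sets, for every $K\ge3$ and $d\ge2$.

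\subsection{Problem-dependent lower bound}

An algorithm that always tracks the optimal weight of one fixed instance has bounded regret there. A lower bound valid for all algorithms must therefore be local or allow exceptions. We prove both versions.

\begin{theorem}\label{thm:ilb}
Every algorithm satisfies the following.

(a) Let $\ell$ be regular, and let the Borel set $\Theta\subseteq[0,1]^{d\times K}$ have Lebesgue density one at $\ell$, for example a ball around $\ell$. Then
\[
\liminf_{T\to\infty}\ T^{-\alpha(\ell)}\sup_{\theta\in\Theta}\E_\theta R(T)\ge\Gamma(\ell).
\]

(b) For almost every regular $\ell$,
\[
\limsup_{T\to\infty}\ T^{-\alpha(\ell)}\,\E_\ell R(T)\ge\Gamma(\ell).
\]
\end{theorem}

\begin{proof}
(a) The symbols $G,v,x,w,\Delta,\star_i,\alpha,\Gamma$ refer to $\ell$. It suffices to consider a sequence of horizons along which $\sup_\Theta\E_\theta R(T)\le(\Gamma+1)T^\alpha$.

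\emph{Step 1: a local prior.} Draw the entries of $\theta$ independently, with $\theta_{ik}\sim\mathcal N(\ell_{ik},T^{-1/2})$, and run the algorithm on Gaussian arms with means $\theta$. Let
\[
E=\{\theta\in\Theta,\ \|\theta-\ell\|_\infty\le T^{-1/8}\}.
\]
For fixed $r$, the part of the ball of radius $rT^{-1/4}$ around $\ell$ that lies outside $\Theta$ has volume $o(T^{-dK/4})$. The prior density is $O(T^{dK/4})$. Letting $T$ and then $r$ tend to infinity shows that $\Pb(E)\to1$.

On $E$, apply~\eqref{eq:dec} to the instance $\theta$. By Lemmas~\ref{lem:reg}(b) and~\ref{lem:psi}(a), we get $R(T)\ge(1-o(1))F$ uniformly on $E$, where
\[
F=\Delta^\top N+\psi_x(z),\qquad z_i=\sum_k\theta_{ik}N_k-T\theta_{i\star_i}\quad(i\in I).
\]
Thus $\sup_\Theta\E_\theta R(T)\ge(1-o(1))\,\E[F\,\mathbb I_E]$.

\emph{Step 2: the posterior.} Let $\cF$ be generated by all actions and observations. The likelihood factorizes over the entries of $\theta$, because the action probabilities given the past do not involve $\theta$. Given $\cF$, the entries $\theta_{ik}$ are therefore independent Gaussians with variances $1/(N_k+\sqrt T)$. So the $z_i$ are conditionally independent Gaussians with variances
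\[
s_i^2=\sum_k\frac{(N_k-T\ind{k=\star_i})^2}{N_k+\sqrt T}.
\]
Whatever their conditional means are,
\[
\E[F\mid\cF]\ge f(N):=\Delta^\top N+\Psi_x(s).
\]
By Lemma~\ref{lem:psi},
\[
\operatorname{Var}(F\mid\cF)\le4d\|s\|_\infty^2\le16d\,\underline x^{-2}\,\Psi_x(s)^2 .
\]
Hence $\E[F^2\mid\cF]\le c\,\E[F\mid\cF]^2$ with $c=1+16d\,\underline x^{-2}$. Let $p=\Pb(E^c\mid\cF)$, which tends to $0$ in probability. The Cauchy--Schwarz inequality applied to $F\,\mathbb I_{E^c}$ gives
\begin{equation}\label{eq:post}
\E[F\,\mathbb I_E\mid\cF]\ge(1-\sqrt{cp})_+\,f(N).
\end{equation}

\emph{Step 3: the counts.} On $E$, the regrets of the same count vector under $\theta$ and under $\ell$ differ by at most $4T^{7/8}$. Also $\E[R(T)\mathbb I_E]=o(T)$ by our choice of horizons. So $\max_i(GN/T)_i\to v$ in probability. As $w$ is the unique optimal weight, $N/T\to w$ in probability. In view of~\eqref{eq:post}, it remains to prove that $\liminf T^{-\alpha}f(N)\ge\Gamma$ for every deterministic sequence of counts with $N/T\to w$.

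If $H=\emptyset$, keeping only the terms $k\in S$ gives
\[
\liminf\frac{s_i^2}T\ge\sum_{k\in S}\frac{(w_k-\ind{k=\star_i})^2}{w_k}=\frac1{w_{\star_i}}-1,
\]
and Lemma~\ref{lem:psi}(c) concludes.

If $H\ne\emptyset$, put $a_k=(N_k+\sqrt T)/T^{2/3}$ for $k\in H$. These arms have $N_k=o(T)$. Keeping only the term $k=\star_i$ gives $s_i\ge(1-o(1))T^{2/3}\sigma_i(a)$. Therefore
\[
f(N)\ge(1-o(1))\,T^{2/3}\Big(\sum_{k\in H}\Delta_ka_k+\Psi_x(\sigma(a))\Big)-K\sqrt T\ge(\Gamma-o(1))\,T^{2/3}.
\]

(b) Suppose the claim fails on a set of positive measure. By countable additivity, there are $\alpha\in\{\frac12,\frac23\}$, a rational $q$ and an integer $T_0$ such that the Borel set
\[
\Theta=\{\theta\text{ regular}:\ \alpha(\theta)=\alpha,\ \Gamma(\theta)>q,\ \E_\theta R(T)\le qT^\alpha\text{ for all }T\ge T_0\}
\]
has positive measure. By the Lebesgue density theorem, $\Theta$ has density one at some $\ell\in\Theta$. Part (a) gives $q\ge\Gamma(\ell)$, a contradiction.
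\end{proof}

\subsection{An asymptotically optimal algorithm}

The definition of $\Gamma$ suggests a strategy. The minimizer $a$ says how often to pull the arms of $H$, and the minimizer $b$ says which imbalance to aim for. We estimate both in a short pilot, spend almost all rounds according to this plan, and use the remaining rounds for one correction.

\paragraph{Plan and Correct (\PC).}
Let $n_0=\lceil T^{1/4}\rceil$ and $n=T-Kn_0$.
\begin{enumerate}
\item \emph{Pilot.} Make $n_0$ sweeps through the arms. If, after sweep $j$, the empirical means of one arm are below those of every other arm by more than $2\sqrt{8\log T/j}$ in every objective, play that arm until the end. Otherwise let $\tilde\ell$ be the final empirical matrix, projected onto $[0,1]^{d\times K}$.
\item \emph{Test.} If $\tilde\ell$ is not regular, or if $\gamma(\tilde\ell)<1/\log T$, run the algorithm of Theorem~\ref{thm:ub} afresh for the last $n$ rounds.
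\item \emph{Plan.} Otherwise compute $(\star_i),I,S,H,\alpha$ and $\tilde x,\tilde w,\tilde\Delta$ from $\tilde\ell$. Let $\tilde a$ (if $H\ne\emptyset$), $\tilde\sigma$ and $\tilde b$ attain $\Gamma(\tilde\ell)$ in Definition~\ref{def:gamma} and~\eqref{eq:Psi}, with $\max_i\tilde b_i=0$. Pull each $k\in S\cup H$ exactly $n_k$ times, where
\[
n_k=\lceil(1-T^{-1/10})\tilde w_kn\rceil\quad(k\in S),\qquad n_k=\lceil\tilde a_kn^{2/3}\rceil\quad(k\in H).
\]
Let $\hat\ell$ be the empirical means of these pulls alone. Set $\hat G_{ik}=\hat\ell_{ik}-\hat\ell_{i\star_i}$ for $i\in I$ and $k\in S\cup H$.
\item \emph{Correct.} Set $\bar N_k=n_k$ on $H$ and $\bar N_k=0$ outside $S\cup H$. Solve for $(\bar N_k)_{k\in S}$ and $\lambda\in\R$ the linear system
\begin{equation}\label{eq:correct}
\sum_{k\in S\cup H}\hat G_{ik}\bar N_k=\lambda+n^\alpha\tilde b_i\quad(i\in I),\qquad\sum_k\bar N_k=n .
\end{equation}
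Round each $\bar N_k$ up or down, preserving the sum, and bring the numbers of pulls made after the pilot to these values. If this is impossible, play arbitrarily.
\end{enumerate}

\subsection{Analysis of \PC}

Below, $\tO(\cdot)$ hides powers of $\log T$ and factors that depend only on $K$ and $d$. These factors do not depend on the instance. Let $E_1$ be the event that, for every $j\le n_0$, all empirical means after $j$ pilot sweeps are within $\sqrt{8\log T/j}$ of the truth. Then $\Pb(E_1^c)\le2dKn_0T^{-4}$, so $E_1^c$ contributes $o(1)$ to the expected regret.

\begin{lemma}\label{lem:pc}
There is $T_0(K,d)$ such that, for $T\ge T_0$, for every instance $\ell$ and every pilot outcome in $E_1$ that leads to step 3,
\[
\E_\ell[R(T)\mid\text{pilot}]\le T^{\alpha(\tilde\ell)}\big(\Gamma(\tilde\ell)+\tO(T^{-1/20})\big).
\]
\end{lemma}

\begin{proof}
We have $\|\tilde\ell-\ell\|_\infty=\tO(T^{-1/8})$ and $\gamma(\tilde\ell)\ge1/\log T$. Apply Lemma~\ref{lem:reg}(b) at $\tilde\ell$. It shows that $\ell$ is regular, with the same $(\star_i)$, $I$ and $S$, and with margin at least $1/(2\log T)$. On the relevant supports,
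\begin{equation}\label{eq:ratio}
x_i/\tilde x_i,\quad w_k/\tilde w_k,\quad \Delta_k/\tilde\Delta_k\quad\text{are all }1+\tO(T^{-1/8}).
\end{equation}
By Lemma~\ref{lem:psi}(c) and~\eqref{eq:gammabound}, $\Gamma(\tilde\ell)=\tO(1)$. The margin bound and Lemma~\ref{lem:psi}(b,c) then show that $\tilde a_k$, $1/\tilde a_k$ and $\|\tilde b\|_\infty$ are $\tO(1)$. In particular,
\[
\sum_{k\in S\cup H}n_k=(1-T^{-1/10})n+\tO(T^{2/3})<n,
\]
so step 3 fits within the horizon.

\emph{The correction is feasible.} Given the pilot, the errors $\xi_{ik}=\hat\ell_{ik}-\ell_{ik}$ are independent with laws $\mathcal N(0,1/n_k)$. Let $E_2$ be the event that $|\xi_{ik}|\le\sqrt{8\log T/n_k}$ for all $i\in I$ and $k\in S\cup H$. Its complement contributes $\tO(T^{-3})$ to the expected regret. On $E_2$, the system~\eqref{eq:correct} divided by $n$ reads
\[
\big(M+\tO(T^{-1/3})\big)\binom{\bar N_S/n}{\lambda/n}=\binom01+\tO(T^{-1/3}).
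\]
Since $\|M^{-1}\|_{\mathrm{op}}\le2\log T$, it has a unique solution, and $\bar N/n=w+\tO(T^{-1/3})$. For $k\in S$, \eqref{eq:ratio} gives
\[
\bar N_k-n_k=n\big(\tilde w_kT^{-1/10}+\tO(T^{-1/8})\big)\in[1,\,2T^{9/10}].
\]
So step 4 succeeds on $E_2$.

For $i\notin I$, we have $(G\bar N)_i/n\le v-1/(2\log T)+\tO(T^{-1/3})<v$. The largest entry of $G\bar N$ is at least $nv$, so it is attained in $I$. The pilot and the rounding cost at most $Kn_0+K$. By~\eqref{eq:dec}, on $E_2$,
\begin{equation}\label{eq:pcdec}
R(T)\le Kn_0+K+\sum_{k\in H}\Delta_kn_k+\psi_x\big((G\bar N)_I\big).
\end{equation}

\emph{The imbalance is nearly Gaussian.} For $i\in I$, let $\zeta_i=n\xi_{i\star_i}-\sum_{k\in S\cup H}n_k\xi_{ik}$. On $E_2$, equation~\eqref{eq:correct} gives
\[
(G\bar N)_i=\lambda+n^\alpha\tilde b_i+\zeta_i-\sum_{k\in S}(\bar N_k-n_k)\xi_{ik}
=\lambda+n^\alpha\tilde b_i+\zeta_i+\tO(T^{2/5}).
\]
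The last term of~\eqref{eq:pcdec} is thus at most $\psi_x(n^\alpha\tilde b+\zeta)+\tO(T^{2/5})$. This bound is nonnegative, so we may take its expectation without restricting to $E_2$.

The $\zeta_i$ are independent centered Gaussians, and
\[
\operatorname{Var}\zeta_i=\frac{n^2}{n_{\star_i}}-2n+\sum_{k\in S\cup H}n_k=\frac{n^2}{n_{\star_i}}-n+\tO(T^{9/10}).
\]
If $H=\emptyset$, this equals $n(1/\tilde w_{\star_i}-1)+\tO(T^{9/10})$. If $H\ne\emptyset$, it equals $n^{4/3}/\tilde a_{\star_i}+\tO(T)$ when $\star_i\in H$, and $\tO(T)$ when $\star_i\in S$. In all cases $n^{-2\alpha}\operatorname{Var}\zeta_i=\tilde\sigma_i^2+\tO(T^{-1/10})$. So $n^{-\alpha}\zeta_i$ has standard deviation $\tilde\sigma_i+\tO(T^{-1/20})$. By Lemma~\ref{lem:psi}(a) and~\eqref{eq:ratio},
\[
\E_\ell[R(T)\mid\text{pilot}]\le n^\alpha\Big(\sum_{k\in H}\tilde\Delta_k\tilde a_k+\E\,\psi_{\tilde x}(\tilde b+\tilde\sigma\circ Z)+\tO(T^{-1/20})\Big).
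\]
The first two terms in the parentheses sum to $\Gamma(\tilde\ell)$.
\end{proof}

\begin{theorem}\label{thm:iub}
On Gaussian instances, \PC{} has the following guarantees.

(a) If $\ell$ is regular, then for every sequence of instances $\ell^T\to\ell$, including the constant one,
\[
\limsup_{T\to\infty}\ T^{-\alpha(\ell)}\,\E_{\ell^T}R(T)\le\Gamma(\ell).
\]

(b) If $\ell$ is aligned, then $\E_\ell R(T)=O(\log T)$.

(c) If $K\ge3$ and $T\ge T_1(K,d)$, then $\sup_\ell\E_\ell R(T)\le C(K\log d)^{1/3}T^{2/3}$.
\end{theorem}

\begin{proof}
It suffices to work on $E_1$. On this event, step 1 can commit only to an arm that is strictly best for every objective, and such an arm adds no regret.

(a) On $E_1$, $\tilde\ell\to\ell$ uniformly over pilot outcomes. By Lemma~\ref{lem:reg}(b), for large $T$ the instance $\ell^T$ is regular and hence not aligned, and $\tilde\ell$ is regular with $\gamma(\tilde\ell)\ge\gamma(\ell)/2\ge1/\log T$ and $\alpha(\tilde\ell)=\alpha(\ell)$. So step 3 is reached. Apply Lemma~\ref{lem:pc} and the continuity of $\Gamma$.

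(b) Let $g$ be the smallest positive entry of $G$. On $E_1$, step 1 commits at the latest when $4\sqrt{8\log T/j}<g$. This takes $O(g^{-2}\log T)$ sweeps, which is fewer than $n_0$ for large $T$.

(c) Condition on the pilot. If step 1 commits, the regret is at most $Kn_0$. If step 2 switches algorithms, the expected regret is at most $Kn_0+C\rho(K,d,T)$. Otherwise Lemma~\ref{lem:pc} bounds it by $\tO(\sqrt T)$ when $H=\emptyset$, and by $(3(K\log d)^{1/3}+o(1))T^{2/3}$ when $H\ne\emptyset$, using~\eqref{eq:gammabound}. All these bounds are uniform in $\ell$.
\end{proof}

Theorems~\ref{thm:ilb}(a) and~\ref{thm:iub}(a) together identify the local minimax regret. For every regular $\ell\in(0,1)^{d\times K}$,
\[
\lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\ T^{-\alpha(\ell)}\inf_{\text{algorithms}}\ \sup_{\|\theta-\ell\|_\infty\le\delta}\E_\theta R(T)=\Gamma(\ell),
\]
and the same holds with $\limsup$ in place of $\liminf$.

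\section{Discussion}

We determined the minimax regret for the $\ell^\infty$-norm of relative losses in all three parameters, and the optimal exponent and constant for almost every Gaussian instance that is not aligned. The hard instances of \citet{shang} have gaps that shrink with $T$. Theorem~\ref{thm:ilb} shows that the rate $T^{2/3}$ is also unavoidable on almost every fixed instance of an open set.

Some questions remain. Our algorithms use the horizon, and the exact constants assume independent Gaussian coordinates of unit variance. We do not determine the local behaviour on the null set of instances that are neither aligned nor regular, or the best constant in front of $\log T$ for aligned instances.

\begin{thebibliography}{99}
\bibitem[Agrawal and Devanur(2014)]{agrawal}
S.~Agrawal and N.~R. Devanur. Bandits with concave rewards and convex knapsacks. In \emph{EC}, 2014.

\bibitem[Audibert and Bubeck(2009)]{ab}
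J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.

\bibitem[Audibert et~al.(2014)]{abl}
J.-Y. Audibert, S.~Bubeck and G.~Lugosi. Regret in online combinatorial optimization. \emph{Mathematics of Operations Research}, 39, 2014.

\bibitem[Chen et~al.(2025)]{chen}
Z.~Chen, P.~N. Karthik, Y.~M. Chee and V.~Y.~F. Tan. Optimal multi-objective best arm identification with fixed confidence. arXiv:2501.13607, 2025.

\bibitem[Drugan and Now\'e(2013)]{drugan}
M.~M. Drugan and A.~Now\'e. Designing multi-objective multi-armed bandits algorithms: A study. In \emph{IJCNN}, 2013.

\bibitem[Even-Dar et~al.(2006)]{evendar}
E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.

\bibitem[Freund and Schapire(1999)]{freund}
Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.

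\bibitem[Galichon and Salani\'e(2022)]{galichon}
A.~Galichon and B.~Salani\'e. Cupid's invisible hand: Social surplus and identification in matching models. \emph{Review of Economic Studies}, 89, 2022.

\bibitem[Guan and Xu(2026)]{guan}
C.~Guan and M.~Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

\bibitem[H\'ajek(1972)]{hajek}
J.~H\'ajek. Local asymptotic minimax and admissibility in estimation. In \emph{Sixth Berkeley Symposium on Mathematical Statistics and Probability}, 1972.

\bibitem[Immorlica et~al.(2019)]{immorlica}
N.~Immorlica, K.~A. Sankararaman, R.~Schapire and A.~Slivkins. Adversarial bandits with knapsacks. In \emph{FOCS}, 2019.

\bibitem[Ingster and Suslina(2003)]{ingster}
Y.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem[Le~Cam(1953)]{lecam}
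L.~Le~Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{University of California Publications in Statistics}, 1, 1953.

\bibitem[Li et~al.(2021)]{li}
X.~Li, C.~Sun and Y.~Ye. The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. In \emph{ICML}, 2021.

\bibitem[Manupriya et~al.(2025)]{manupriya}
P.~Manupriya, Himanshu, S.~Jagarlapudi and G.~Ghalme. Multi-agent multi-armed bandits with minimum reward guarantee fairness. In \emph{AAMAS}, 2025. arXiv:2502.15240.

\bibitem[Ozbay and Kamble(2020)]{ozbay}
E.~Ozbay and V.~Kamble. Maximal objectives in the multi-armed bandit with applications. arXiv:2006.06853, 2020.

\bibitem[Shang et~al.(2020)]{shang}
X.~Shang, H.~Shao and J.~Qian. Stochastic bandits with vector losses: Minimizing $\ell^\infty$-norm of relative losses. arXiv:2010.08061, 2020.

\bibitem[Zhang et~al.(2025)]{zhang}
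R.~Zhang, H.~Hadiji and R.~Combes. Linear bandits on ellipsoids: Minimax optimal algorithms. arXiv:2502.17175, 2025.
\end{thebibliography}

\appendix

\section{An algorithm for two arms and its analysis}\label{app:two}

We prove Theorem~\ref{thm:ub} for $K=2$. The notation is local to this appendix. Let $D=\ell_1-\ell_2$, $a=\max_i(D_i)_+$, $b=\max_i(-D_i)_+$ and $c=\max\{a,b\}=\|D\|_\infty\le1$. If $c=0$ there is no regret. Otherwise
\[
v=\frac{ab}{a+b},\qquad R(T)=\max\{aN_1,bN_2\}-Tv\le cT .
\]
Put $L=\log(2d)$ and $h=\sqrt{TL}\ge1$. It suffices to achieve $\E R(T)\le Ch$.

\subsection{The algorithm}

Draw an infinite sequence of samples for each arm in advance. Let $\hat D_n$ be the difference of the empirical means of the first $n$ samples of the two arms, and define $\hat a_n,\hat b_n$ from $\hat D_n$ as above.

Pull the arms in pairs until the first index $\tau$ with $\tau\|\hat D_\tau\|_\infty\ge h$. In each later round, let $(p,q)$ be the current counts, $n=\min\{p,q\}$ and $t_n=\min\{h/n,\sqrt{L/\tau}\}$. Pull arm 1 if
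\[
(\hat a_n-t_n)\,p\le(\hat b_n-t_n)\,q,
\]
and pull arm 2 otherwise.

\subsection{Analysis}

We may assume $cT>3h$. Then $n_*=h/c$ lies in $[1,T/3)$. Let $r_n=\|\hat D_n-D\|_\infty$, which bounds both $|\hat a_n-a|$ and $|\hat b_n-b|$.

\paragraph{Concentration.}
For each coordinate $i$, each sign and each $u>0$, the process $\exp(\pm un(\hat D_{n,i}-D_i)-nu^2)$ is a supermartingale. Ville's inequality gives
\begin{equation}\label{eq:ville}
\Pb(\exists n\ge1:\ nr_n\ge y+nu)\le2d\,e^{-yu}\qquad(y,u>0).
\end{equation}
For real $s>0$, define
\[
W_s=\max_{n\le s}nr_n,\qquad U_s=\sup_{n\ge s}r_n,\qquad V=\sup_n\,(r_n-h/n)_+ .
\]
Let $J$ be the last $n$ with $r_n>\sqrt{L/(3n_*)}$, or $0$ if there is none. From~\eqref{eq:ville},
\[
\Pb(W_s>2y)\le2d\,e^{-y^2/s},\qquad \Pb(U_s>2u)\le2d\,e^{-su^2},\qquad \Pb(V>u)\le2d\,e^{-hu}.
\]
The second bound also gives $\Pb(J\ge s)\le2d\,e^{-sL/(12n_*)}$. By~\eqref{eq:tail},
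\begin{equation}\label{eq:moments}
\E W_s^2\le CsL,\qquad \E U_s^2\le CL/s,\qquad \E V\le Ch/T,\qquad \E J\le Cn_* .
\end{equation}

Let $E=\{W_{3n_*}<h/2\}$. By Markov's inequality, $\Pb(E^c)\le Cn_*L/h^2=Cn_*/T$. So $E^c$ contributes at most $cT\cdot Cn_*/T=Ch$ to the expected regret. On $E$, the stopping condition fails for $n\le n_*/2$ and holds at $n=\lceil3n_*/2\rceil\le3n_*$. Hence
\begin{equation}\label{eq:tau}
n_*/2<\tau\le3n_*\qquad\text{on }E .
\end{equation}

\paragraph{The last pull of an arm.}
We bound $(aN_1-Tv)_+$ on $E$. The bound for $(bN_2-Tv)_+$ is symmetric. We may assume that the arm is pulled at least once. Let $(p,q)$ be the counts just before its last pull. Then
\[
aN_1-Tv\le1+ap-(p+q)v=1+Y,\qquad Y=\frac a{a+b}(ap-bq).
\]
Note that $Y\le cp$. If this pull belongs to the paired phase, then $p<\tau$, and $Y\le3h$ by~\eqref{eq:tau}. Otherwise $n=\min\{p,q\}\ge\tau$, and the selection rule implies
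\begin{equation}\label{eq:rule}
ap-bq\le(r_n+t_n)p+(r_n-t_n)q .
\end{equation}
There are four cases.
\begin{enumerate}
\item If $p\le q$ and $p\le J$, then $Y\le cJ$.
\item If $p\le q$ and $p>J$, then $n=p$ and $r_n\le\sqrt{L/(3n_*)}\le\sqrt{L/\tau}$. Hence $r_n-t_n\le V$, and~\eqref{eq:rule} gives $Y\le W_T+h+TV$.
\item If $q<p$ and $a\ge4(r_n+t_n)$, then $n=q$, and~\eqref{eq:rule} gives $ap-bq\le2(r_n+t_n)p\le ap/2$. Thus $ap\le2bq$, and
\[
Y\le2(r_n+t_n)\frac{ap}{a+b}\le4(r_n+t_n)q\le4(W_T+h).
\]
\item If $q<p$ and $a<4(r_n+t_n)$, then~\eqref{eq:tau} gives
\[
Y\le\frac{a^2T}c\le\frac{16T}c\Big(U_{n_*/2}+\sqrt{2L/n_*}\Big)^2 .
\]
\end{enumerate}
Since $cn_*=h$ and $TL=h^2$, each of these four nonnegative bounds has expectation at most $Ch$ by~\eqref{eq:moments}. Summing them over the cases and over both arms gives $\E R(T)\le Ch\le C\sqrt{T\log d}$. \qed

\end{document}
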